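\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Breg}[1]{B_{#1}}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}
\newcommand{\SR}{\Sigma_{\R}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\bl}{{\mathbf l}}

\title{Sharp approximate symmetry of Bregman distances\\ in interpolation spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Kindermann showed that switching the arguments of the Bregman distance of $\|\cdot\|_{L^p}^p$ changes its value by at most a constant factor. We prove that this is true for every power $\|\cdot\|^r$, $1<r<\infty$, of the norm of every complex interpolation space $[X_0,H]_\theta$ between an arbitrary Banach space and a Hilbert space. The best constant for this class is $\max\{\cot^2(\pi\theta/4),c_r\}$, where $c_r$ is the constant of $|x|^r$ on the real line, and it remains the best one if equivalent norms are admitted. We also determine the constant of every power of the norm of a Bochner space $L^p(\Omega,Y)$ in terms of $Y$. For $\ell_p$, $L^p$, and the Schatten classes it equals $\max\{c_p,c_r\}$.
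\end{abstract}

\section{Introduction}
Let $X\neq\{0\}$ be a real or complex Banach space and let $1<r<\infty$. The convex functional $J_r=\frac1r\|\cdot\|^r$ has the Bregman distance
\[ \Breg{\xi_x}(y,x)=J_r(y)-J_r(x)-\re\dual{\xi_x,y-x},\qquad \xi_x\in\partial J_r(x). \]
Its value depends on the order of $x$ and $y$. We denote by $C_r(X)\in[1,\infty]$ the smallest $C$ such that
\begin{equation}\label{main}
\frac1C\,\Breg{\xi_y}(x,y)\le \Breg{\xi_x}(y,x)\le C\,\Breg{\xi_y}(x,y)
\end{equation}
for all $x,y\in X$ and all subgradients $\xi_x,\xi_y$, and we speak of approximate symmetry if $C_r(X)<\infty$. In that case an error estimate for a regularization method in one of the two distances is also an estimate in the other. The reciprocal $1/C_r(X)$ is the symmetry coefficient of Bauschke, Bolte, and Teboulle \cite{BBT17}, which enters the step size of Bregman gradient methods. We write $c_r=C_r(\R)$. Restriction to a line gives $C_r(X)\ge c_r$.

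Kindermann \cite{K19} proved that $C_p(X)\le 2\max\{p-1,\frac1{p-1}\}$ for $X=\ell_p$ and $X=L^p$, with scalar or Hilbert space values. Nilsson and Giselsson \cite{NG25}, working in $\R^n$, found the best constants: $C_p(\ell_p^n)=c_p$ and $C_r(\ell_2^n)=c_r$. They also showed that $c_r$ increases on $[2,\infty)$ with $c_r\sim2r$, computed it from the root of a scalar equation, and treated sums of such functionals. In these results the basic functionals are powers of a Hilbert space norm, and all others are obtained by summation or integration. This does not cover $\|\cdot\|_{L^p}^2$, let alone norms for which no formula is available.

We consider the spaces $[X_0,H]_\theta$, $0<\theta<1$, obtained by complex interpolation \cite{C64,BL76} between an arbitrary Banach space $X_0$ and a Hilbert space $H$. They were introduced by Pisier \cite{P79} and are now called strictly $\theta$-Hilbertian \cite{P10}. The model is $L^p=[L^\infty,L^2]_{2/p}$, $p>2$, but no lattice structure is required. Such spaces are uniformly convex and uniformly smooth \cite{CR82}, and interpolation yields uniformly continuous, and even H\"older, maps between unit spheres \cite{D95,BH26}. The moduli of convexity and smoothness give lower and upper bounds for the Bregman distance \cite{XR91,S19}. As noted in \cite{K19}, these bounds have different exponents already for $L^p$, and so they do not give \eqref{main}.

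Our main result establishes approximate symmetry for the whole class and for all powers, with the optimal constant.

\begin{theorem}\label{mainth}
Let $1<r<\infty$ and $0<\theta<1$.
\begin{itemize}
\item[(a)] Let $(X_0,H)$ be a compatible couple of complex Banach spaces, where $H$ is a Hilbert space. If $X$ is $[X_0,H]_\theta$ or a subspace of a quotient of it, then
\begin{equation}\label{mainbound}
C_r(X)\le\max\Big\{\cot^2\frac{\pi\theta}{4},\;c_r\Big\}.
\end{equation}
\item[(b)] There is a space $Z_\theta=[X_0,H]_\theta$, independent of $r$, for which \eqref{mainbound} is an equality. No equivalent norm on $Z_\theta$ has a smaller constant.
\item[(c)] Let $1<p<\infty$ and $\dim L^p(\Omega)\ge2$. For every Banach space $Y$,
\begin{equation}\label{bochner}
C_r\big(L^p(\Omega,Y)\big)=\max\{C_p(Y),\,C_r(Y)\}.
\end{equation}
If $X$ is $\ell_p$, $L^p(\Omega)$, or a Schatten $p$-class of dimension at least two, then $C_r(X)=\max\{c_p,c_r\}$.
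\end{itemize}
Here $c_2=1$, and for $r\ne2$ the number $c_r$ is the unique solution $c>1$ of
\begin{equation}\label{cr}
\tanh\Big(\frac{\log c}{2}\Big)\tanh\Big(\frac{\log c}{2\mu_r}\Big)=\mu_r,\qquad \mu_r:=\Big|1-\frac2r\Big|.
\end{equation}
\end{theorem}

The two identities of \cite{NG25} quoted above are the cases $r=p$ and $p=2$ of~(c). For $\theta=2/p$ and $p\to\infty$, the constant $\cot^2\frac{\pi\theta}4$ grows like $4p^2/\pi^2$, whereas $c_p\sim2p$. Thus $L^p$ is far from being the least symmetric space in its class.

\section{Criteria for approximate symmetry}
An example shows that uniform convexity and uniform smoothness are not enough for \eqref{main}. Equip $\R^2$ with the Day--James norm that equals the $\ell_2$-norm in the first and third quadrants and the $\ell_4$-norm in the other two. It has both properties. However, $J_2(1,t)$ equals $\frac12(1+t^2)$ for $t\ge0$ and $\frac12\sqrt{1+t^4}$ for $t\le0$. For $x=(1,\epsilon^2)$ and $y=(1,-\epsilon)$ we get
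\[ \Breg{\xi_x}(y,x)=\epsilon^3+O(\epsilon^4),\qquad \Breg{\xi_y}(x,y)=O(\epsilon^4), \]
so that $C_2=\infty$. We therefore compare the two distances directly.

A norming functional of a unit vector $u$ is an element $u^*\in X^*$ with $\|u^*\|=\dual{u^*,u}=1$. Let $\Sigma(X)$ be the set of all pairs
\[ (a,b)=\big(\dual{u^*,v},\dual{v^*,u}\big), \]
where $u,v$ are unit vectors with norming functionals $u^*,v^*$, and let $\SR(X)$ be the set of the corresponding pairs $(\re a,\re b)$. Such pairs were studied by Fitzpatrick and Reznick \cite{FR83}, whose skewness of $X$ measures the largest difference $a-b$. For \eqref{main} we also need to control this difference relative to the distance from the corner $(1,1)$. As usual, $r'=r/(r-1)$.

\begin{lemma}\label{reform}
Let $1\le C<\infty$ and put $\alpha_r=\frac Cr-\frac1{r'}$. Then $C_r(X)\le C$ if and only if
\begin{equation}\label{lin}
C\,S^{1/r}T^{1/r'}\,b-S^{1/r'}T^{1/r}\,a\le\alpha_rS+\alpha_{r'}T
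\end{equation}
for all $S,T\ge0$ and $(a,b)\in\SR(X)$. In this case $\alpha_r,\alpha_{r'}\ge0$. Moreover:
\begin{itemize}
\item[(i)] $C_2(X)\le C$ if and only if $1-a\le C(1-b)$ on $\SR(X)$.
\item[(ii)] If $\mu_p\le\mu_r$, then $C_p(X)\le C_r(X)$. In particular, $C_2(X)\le C_r(X)=C_{r'}(X)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $x=S^{1/r}u$ and $y=T^{1/r}v$ with unit vectors $u,v$. The subgradients are $\xi_x=S^{1/r'}u^*$ and $\xi_y=T^{1/r'}v^*$, and hence
\begin{equation}\label{bregab}
\Breg{\xi_x}(y,x)=\frac S{r'}+\frac Tr-S^{1/r'}T^{1/r}a,\qquad
\Breg{\xi_y}(x,y)=\frac Sr+\frac T{r'}-S^{1/r}T^{1/r'}b
\end{equation}
with $(a,b)\in\SR(X)$. So \eqref{lin} is the second inequality in \eqref{main}, which gives the first upon exchanging $x$ and $y$. The choices $T=0$ and $S=0$ show that $\alpha_r,\alpha_{r'}\ge0$. For $r=2$, \eqref{lin} reads $\sqrt{ST}(Cb-a)\le(C-1)\frac{S+T}2$, which proves (i).

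If $\mu_p\le\mu_r$, there is $\lambda\in[0,1]$ with $\frac1p=\frac{1-\lambda}r+\frac\lambda{r'}$. Put
\begin{equation}\label{tilde}
\tilde S=S^{1-\lambda}T^\lambda,\qquad \tilde T=S^\lambda T^{1-\lambda}.
\end{equation}
Then $\tilde S^{1/r}\tilde T^{1/r'}=S^{1/p}T^{1/p'}$ and $\tilde S^{1/r'}\tilde T^{1/r}=S^{1/p'}T^{1/p}$. If $C_r(X)\le C$, the inequality of arithmetic and geometric means gives $\alpha_r\tilde S+\alpha_{r'}\tilde T\le\alpha_pS+\alpha_{p'}T$. Thus \eqref{lin} for $(r,\tilde S,\tilde T)$ implies \eqref{lin} for $(p,S,T)$.
\end{proof}

We now introduce the quantity that will be interpolated. For a complex Banach space $X$, let $\omega(X)$ be the smallest angle $\omega\in[0,\frac\pi2]$ such that
\begin{equation}\label{pick}
|a-\bar b|\le\sin\omega\;|1-ab|
\end{equation}
for all $(a,b)\in\Sigma(X)$. The value $\omega=\frac\pi2$ is always admissible, because
\[ |1-ab|^2-|a-\bar b|^2=(1-|a|^2)(1-|b|^2). \]
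In a Hilbert space $a=\bar b$, so that $\omega(H)=0$. Condition \eqref{pick} bounds the pseudo-hyperbolic distance of $a$ and $\bar b$, as in the Schwarz--Pick lemma; see \cite{KO99} for another use of this distance in complex interpolation. The next lemma is a dual form of the classical two-point Pick condition.

\begin{lemma}\label{dualpick}
Let $|a|,|b|\le1$ and $\omega=2\sigma\in[0,\frac\pi2]$. Then \eqref{pick} holds if and only if
\begin{equation}\label{pick2}
\big|a\cos^2(\sigma+\eta)-\bar b\cos^2(\sigma-\eta)\big|\le\sin\omega\,\cosh(2\im\eta)\qquad\forall\eta\in\Cx.
\end{equation}
If $(a,b)$ satisfies \eqref{pick}, then so does $(\re a,\re b)$.
\end{lemma}
\begin{proof}
Put $k=\sin\omega$. For $k=0$ both conditions say that $a=\bar b$. For $k>0$ consider the complex symmetric matrix
\[ N=a\,e_-e_-^T-\bar b\,e_+e_+^T,\qquad e_\pm=(\cos\sigma,\pm\sin\sigma)^T. \]
With $w=(\cos\eta,\sin\eta)^T$, condition \eqref{pick2} reads $|w^TNw|\le k|w|^2$. The multiples of these vectors are dense in $\Cx^2$. By polarization and the parallelogram law, \eqref{pick2} is therefore equivalent to $\|N\|\le k$. The singular values $s_1\ge s_2$ of $N$ satisfy
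\[ s_1s_2=k^2|ab|\le k^2,\qquad s_1^2+s_2^2=|a|^2+|b|^2-2(1-k^2)\re(ab). \]
By the first relation, $s_1>k$ forces $s_2<k$. Hence $s_1\le k$ if and only if
\[ 0\le(k^2-s_1^2)(k^2-s_2^2)=k^2\big(k^2|1-ab|^2-|a-\bar b|^2\big), \]
which is \eqref{pick}. Finally, the set of admissible pairs is convex by \eqref{pick2} and invariant under complex conjugation by \eqref{pick}. This gives the last assertion.
\end{proof}

Condition \eqref{pick2} can be expressed by linear operators. We use the Lumer--Phillips theorem \cite{LP61} in its bounded form: a bounded operator $A$ on a real or complex Banach space satisfies $\|e^{sA}\|\le1$ for all $s\ge0$ if and only if $\re\dual{w^*,Aw}\le0$ for all unit vectors $w$ and all their norming functionals $w^*$. For $\zeta\in\Cx$ and $\tau\in\R$, let the matrix
\[ A(\zeta,\tau)=\begin{pmatrix}-\frac12\sin2\zeta&\cos^2(\zeta+\tau)\\[2pt]-\cos^2(\zeta-\tau)&-\frac12\sin2\zeta\end{pmatrix} \]
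act on $X\oplus_2X$, the product space with norm $(\|x\|^2+\|y\|^2)^{1/2}$.

\begin{lemma}\label{semigroup}
Let $0\le\sigma\le\frac\pi4$. Then $\omega(X)\le2\sigma$ if and only if $e^{sA(\sigma+it,\tau)}$ is a contraction on $X\oplus_2X$ for all $s\ge0$ and $t,\tau\in\R$. In particular, $\omega$ does not increase when passing to subspaces or quotients.
\end{lemma}
\begin{proof}
The unit vectors of $X\oplus_2X$ and their norming functionals are
\begin{equation}\label{states}
w=(\beta_1u,\beta_2v),\qquad w^*=(\beta_1u^*,\beta_2v^*),\qquad \beta_1,\beta_2\ge0,\quad\beta_1^2+\beta_2^2=1.
\end{equation}
With $\eta=\tau+it$, the real part of $\dual{w^*,A(\sigma+it,\tau)w}$ equals
\[ \beta_1\beta_2\re\big(a\cos^2(\sigma+\eta)-\bar b\cos^2(\sigma-\eta)\big)-\tfrac12\sin2\sigma\cosh2t. \]
The product $\beta_1\beta_2$ ranges over $[0,\frac12]$. Replacing $(v,v^*)$ by $(e^{i\phi}v,e^{-i\phi}v^*)$ multiplies both $a$ and $\bar b$ by $e^{i\phi}$. So all these real parts are nonpositive if and only if \eqref{pick2} holds on $\Sigma(X)$, and Lemma~\ref{dualpick} gives the equivalence. The last assertion follows because a scalar matrix leaves $E\oplus E$ invariant for every subspace $E$ of $X$.
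\end{proof}

We recall the complex method. Let $\Pi=\{z\in\Cx:0\le\re z\le1\}$. For a compatible couple $(X_0,X_1)$, let $\mathcal F$ consist of the bounded continuous functions $F:\Pi\to X_0+X_1$ that are analytic in the interior and for which $t\mapsto F(j+it)$ is bounded and continuous in $X_j$, $j=0,1$. Put $\|F\|_{\mathcal F}=\sup_{j,t}\|F(j+it)\|_{X_j}$. Then $[X_0,X_1]_\theta$ is the space of the values $F(\theta)$ with the quotient norm. (One may also require decay at infinity; multiplication by $e^{\delta(z-\theta)^2}$ shows that the norm is the same.) We need the isometric identity \cite[Theorem~5.1.2]{BL76}
\begin{equation}\label{sum}
[X_0\oplus_2X_0,\,X_1\oplus_2X_1]_\theta=[X_0,X_1]_\theta\oplus_2[X_0,X_1]_\theta .
\end{equation}

The general result behind Theorem~\ref{mainth}(a) is a convexity theorem for $\omega$. Its proof applies Stein's interpolation of analytic families \cite{St56} to the matrices above.

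\begin{theorem}\label{convex}
For every compatible couple of complex Banach spaces and $0<\theta<1$,
\[ \omega\big([X_0,X_1]_\theta\big)\le(1-\theta)\,\omega(X_0)+\theta\,\omega(X_1). \]
\end{theorem}
\begin{proof}
Write $\omega_j=\omega(X_j)$, fix $s\ge0$ and $t,\tau\in\R$, and define the entire functions
\begin{equation}\label{family}
\zeta(z)=\tfrac12\big((1-z)\omega_0+z\omega_1\big)+it,\qquad M(z)=e^{sA(\zeta(z),\tau)}.
\end{equation}
On $\Pi$ we have $0\le\re\zeta\le\frac\pi4$. Lemma~\ref{semigroup} for $X=\Cx$ shows that the entries of $M$ are bounded on $\Pi$. On the line $\re z=j$ we have $\re\zeta=\omega_j/2$, so $M(z)$ is a contraction on $X_j\oplus_2X_j$. Multiplication by $M$ is therefore a contraction on the space $\mathcal F$ of the couple on the left of \eqref{sum}. It follows that $M(\theta)$ is a contraction on the space \eqref{sum}. Since $s,t,\tau$ were arbitrary, Lemma~\ref{semigroup} gives the assertion.
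\end{proof}

For instance, $\omega([BV(\Omega),L^2(\Omega)]_\theta)\le(1-\theta)\frac\pi2$ for a domain $\Omega\subset\R^d$, although the norm of $BV$ is neither smooth nor strictly convex.

For Bochner spaces, the substitution \eqref{tilde} can take the place of interpolation, and it yields exact constants.

\begin{proposition}\label{propbochner}
Identity \eqref{bochner} holds for all $1<p,r<\infty$ and every Banach space $Y$, provided that $\dim L^p(\Omega)\ge2$.
\end{proposition}
\begin{proof}
Put $X=L^p(\Omega,Y)$. It contains $Y\oplus_pY$ isometrically, and in particular $C_r(X)\ge C_r(Y)$. Let $(a,b)\in\SR(Y)$ come from $u,v,u^*,v^*$, and let $S,T\ge0$. For small $\epsilon>0$, the unit vectors
\[ \big((1-\epsilon S)^{1/p}u,\,(\epsilon S)^{1/p}u\big),\qquad\big((1-\epsilon T)^{1/p}u,\,(\epsilon T)^{1/p}v\big) \]
of $Y\oplus_pY$, with the norming functionals built from $u^*$ and $v^*$, give a pair $(a_\epsilon,b_\epsilon)\in\SR(X)$ with
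\begin{align*}
1-a_\epsilon&=\epsilon\big(\tfrac S{p'}+\tfrac Tp-S^{1/p'}T^{1/p}a\big)+O(\epsilon^2),\\
1-b_\epsilon&=\epsilon\big(\tfrac Sp+\tfrac T{p'}-S^{1/p}T^{1/p'}b\big)+O(\epsilon^2).
\end{align*}
Letting $\epsilon\to0$ and using \eqref{bregab} and Lemma~\ref{reform}, we get $C_p(Y)\le C_2(X)\le C_r(X)$. This proves the lower bound.

For the upper bound, first let $\mu_p\le\mu_r$ and $C:=C_r(Y)<\infty$. Then $C_p(Y)<\infty$, and this implies that $J_p$ is G\^ateaux differentiable on $Y$. Indeed, let $\xi_t\in\partial J_p(x+th)$. As $t\downarrow0$, the numbers $\re\dual{\xi_t,h}$ tend to the right derivative of the convex function $t\mapsto J_p(x+th)$ at $0$. Hence $\Breg{\xi_t}(x,x+th)=o(t)$, and \eqref{main} gives $\Breg{\xi_0}(x+th,x)=o(t)$.

By convexity and dominated convergence we may now differentiate $\frac1p\|\cdot\|_X^p$ under the integral. For unit vectors $u,v\in X$, put $P(s)=\|u(s)\|^p$ and $Q(s)=\|v(s)\|^p$. The associated pair in $\SR(X)$ is
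\[ a=\int_\Omega P^{1/p'}Q^{1/p}\,a(s)\,ds,\qquad b=\int_\Omega P^{1/p}Q^{1/p'}\,b(s)\,ds, \]
where $(a(s),b(s))\in\SR(Y)$. Form $\tilde P,\tilde Q$ from $P,Q$ as in \eqref{tilde}, apply \eqref{lin} in $Y$ with $(S\tilde P(s),T\tilde Q(s))$ in place of $(S,T)$, and integrate. This gives
\[ C\,S^{1/r}T^{1/r'}b-S^{1/r'}T^{1/r}a\le\alpha_rS\int_\Omega\tilde P+\alpha_{r'}T\int_\Omega\tilde Q\le\alpha_rS+\alpha_{r'}T, \]
by H\"older's inequality and $\alpha_r,\alpha_{r'}\ge0$. Thus $C_r(X)\le C_r(Y)$.

If $\mu_r\le\mu_p$, then Lemma~\ref{reform}(ii) and the case just proved, with $r=p$, give $C_r(X)\le C_p(X)\le C_p(Y)$.
\end{proof}

\section{Proof of Theorem~\ref{mainth}}
We begin with a technical lemma, which identifies $c_r$ and turns a bound of the form \eqref{pick} into a bound for every power.

\begin{lemma}\label{lemmatech}
For $r\ne2$, the constant $c_r$ is the unique solution $c>1$ of \eqref{cr}. If $0\le k<1$ and
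\begin{equation}\label{realpick}
|a-b|\le k(1-ab)\qquad\forall(a,b)\in\SR(X),
\end{equation}
then $C_r(X)\le\max\{\frac{1+k}{1-k},c_r\}$ for all $1<r<\infty$.
\end{lemma}
\begin{proof}
The expression $\mu^{-1}\tanh\ell\,\tanh(\ell/\mu)$ is strictly increasing in $\ell>0$, from $0$ to $1/\mu$. It is strictly decreasing in $\mu\in(0,1)$, from $\infty$ to $\tanh^2\ell$. Hence the equation
\begin{equation}\label{crit}
\tanh\ell\,\tanh(\ell/\mu)=\mu
\end{equation}
defines an increasing bijection $\mu\mapsto\ell$ from $(0,1)$ onto $(0,\infty)$.

Let $r>2$ and $\mu=\mu_r$, and let $\ell$ solve \eqref{crit}. We first prove that \eqref{realpick} with $k=\tanh\ell$ implies \eqref{lin} with $C=e^{2\ell}$. By continuity we may assume that $S,T>0$. Divide \eqref{lin} by $2\sqrt{CST}$ and put $x=\ell+\frac\mu2\log\frac TS$. Since $\frac1r=\frac{1-\mu}2$, the inequality becomes
\begin{equation}\label{hyp}
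\tfrac12\big(e^xb-e^{-x}a\big)\le R(x):=\sinh\ell\,\cosh\frac{x-\ell}\mu+\mu\cosh\ell\,\sinh\frac{x-\ell}\mu .
\end{equation}
We have $R''=R/\mu^2$, and \eqref{crit} says that $R'(0)=0$. So $R$ is even, and
\[ R(\ell)=\sinh\ell,\qquad R'(x)=\cosh\ell\;\frac{\sinh(x/\mu)}{\sinh(\ell/\mu)}. \]
On the other hand, \eqref{realpick} gives $(\frac1k-b)(\frac1k+a)\ge\frac1{k^2}-1=(\sinh\ell)^{-2}$, and both factors are positive. By the inequality of arithmetic and geometric means,
\begin{align*}
\tfrac12\big(e^xb-e^{-x}a\big)&=\frac{\cosh x}k-\tfrac12\Big(e^x\big(\tfrac1k-b\big)+e^{-x}\big(\tfrac1k+a\big)\Big)\\
&\le\frac{\cosh\ell\,\cosh x-1}{\sinh\ell}=:R_0(x).
\end{align*}
The function $R_0$ is even, $R_0(\ell)=\sinh\ell$, and $R_0'(x)=\cosh\ell\,\sinh x/\sinh\ell$. The quotient $\sinh(x/\mu)/\sinh x$ increases on $(0,\infty)$, because $x\coth x$ does. For $x>0$, the derivative of $R-R_0$ therefore has the sign of $x-\ell$. Thus $R\ge R_0$ on $\R$, and \eqref{hyp} follows.

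The set $\Sigma(\R)=\{(1,1),(-1,-1)\}$ satisfies \eqref{realpick}, so $c_r\le e^{2\ell}$. For $a=b=-1$ and $x=-\ell$ there is equality in \eqref{hyp}, and both distances in \eqref{bregab} are positive. Hence $c_r=e^{2\ell}$. Since $c_r=c_{r'}$, this proves \eqref{cr} for all $r\neq2$. Together with $c_2=1$, it also shows that $r\mapsto c_r$ is an increasing bijection from $[2,\infty)$ onto $[1,\infty)$.

Now let $k$ and $r$ be arbitrary, and choose $q\ge2$ with $c_q=\max\{\frac{1+k}{1-k},c_r\}$. Then $\mu_r\le\mu_q$ and $k\le\tanh(\frac12\log c_q)$. If $q>2$, the first part gives $C_q(X)\le c_q$. If $q=2$, then $k=0$, and the same follows from Lemma~\ref{reform}(i). By Lemma~\ref{reform}(ii), $C_r(X)\le C_q(X)\le c_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainth}(a)]
We have $\omega(X_0)\le\frac\pi2$ and $\omega(H)=0$. Theorem~\ref{convex} and Lemma~\ref{semigroup} give $\omega(X)\le(1-\theta)\frac\pi2$. By Lemma~\ref{dualpick}, condition \eqref{realpick} holds with $k=\cos\frac{\pi\theta}2$. Since $\frac{1+k}{1-k}=\cot^2\frac{\pi\theta}4$, Lemma~\ref{lemmatech} yields \eqref{mainbound}.
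\end{proof}

For part (b) we need interpolation spaces in which nearly extremal pairs $(a,b)$ occur together with their tensor powers. We first write down analytic families of vectors and functionals, and then choose $X_0$ so that they have norm at most one.

\begin{lemma}\label{construction}
Let $0<\theta<1$ and $C<\cot^2\frac{\pi\theta}4$. There are $a,b\in(-1,1)$ with $1-a>C(1-b)$ and the following property. For every $n\ge1$ there is a space $[X_0,H]_\theta$, with $H$ a Hilbert space, that has vectors $u_\bj$ and functionals $u_\bj^*$, $\bj\in\{1,2\}^n$, of norm at most one such that
\begin{equation}\label{gram}
\dual{u^*_\bj,u_\bl}=\prod_{\nu=1}^n\Gamma_{j_\nu l_\nu},\qquad\Gamma=\begin{pmatrix}1&a\\b&1\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(z)=\tan\frac{\pi(1-z)}4$. On $\Pi$ we have $|\psi|\le1$, each derivative of $\psi$ is bounded, and $\psi'$ decays exponentially as $|\im z|\to\infty$. On the line $\re z=1$ the function $\psi$ is purely imaginary. For $0<\rho<1$ put
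\[ f=\frac{\rho-\rho\psi}{1-\rho^2\psi},\qquad g=\frac{\rho+\rho\psi}{1+\rho^2\psi}. \]
Then $|f|,|g|\le\frac{2\rho}{1+\rho^2}<1$ on $\Pi$. Moreover, $g=\bar f$ on $\re z=1$, and $f(1)=g(1)=\rho$. The numbers $a=f(\theta)$ and $b=g(\theta)$ are real, and as $\rho\to1$,
\[ \frac{1-a}{1-b}=\frac{(1+\rho\psi(\theta))(1+\rho^2\psi(\theta))}{(1-\rho\psi(\theta))(1-\rho^2\psi(\theta))}\longrightarrow\Big(\frac{1+\psi(\theta)}{1-\psi(\theta)}\Big)^2=\cot^2\frac{\pi\theta}4 . \]
Fix $\rho$ such that $1-a>C(1-b)$, and define
\begin{align*}
f_1(z)&=\sqrt{1-\rho^2}\,\exp\Big(-\int_1^z\frac{g\,df}{1-fg}\Big),\\
g_1(z)&=\sqrt{1-\rho^2}\,\exp\Big(-\int_1^z\frac{f\,dg}{1-fg}\Big).
\end{align*}
By the decay of $\psi'$, these functions and their first two derivatives are bounded on $\Pi$. They satisfy $f_1g_1=1-fg$ and $g_1f_1'=-gf'$, and $g_1=\bar f_1$ on $\re z=1$. Consider the $\Cx^2$-valued functions
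\[ F_1=G_1=(1,0),\qquad F_2=(f,f_1),\qquad G_2=(g,g_1). \]
They are Euclidean unit vectors on $\re z=1$. For the bilinear dot product we have $G_j(\theta)\cdot F_l(\theta)=\Gamma_{jl}$. There is also a constant $L>0$ such that
\begin{equation}\label{taylor}
|G_j(it)\cdot F_l(is)|\le1+L(s-t)^2\le e^{L(s-t)^2}\qquad\forall s,t\in\R,\quad j,l\in\{1,2\}.
\end{equation}
For $j=l=2$ this is Taylor's formula, since $G_2\cdot F_2=1$ and $G_2\cdot F_2'=0$ identically. In the other cases the product equals $1$, $f(is)$, or $g(it)$.

A Gaussian factor compensates for the growth in \eqref{taylor}. Let $\gamma$ be the centered Gaussian measure on $\R$ with variance $2nL$. Let $H=L^2(\gamma;(\Cx^2)^{\otimes n})$, with the bilinear pairing $\dual{V,U}=\int V\cdot U\,d\gamma$. Define $H$-valued functions on $\Pi$ by
\begin{align*}
U_\bj(z)(y)&=e^{(z-1)y}\,F_{j_1}(z)\otimes\dots\otimes F_{j_n}(z),\\
V_\bj(z)(y)&=e^{(1-z)y}\,G_{j_1}(z)\otimes\dots\otimes G_{j_n}(z).
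\end{align*}
They are analytic in a neighborhood of $\Pi$, bounded on $\Pi$, and of norm one on $\re z=1$. Furthermore,
\begin{equation}\label{pairing}
\dual{V_\bj(w),U_\bl(z)}=e^{nL(z-w)^2}\prod_{\nu=1}^nG_{j_\nu}(w)\cdot F_{l_\nu}(z).
\end{equation}
By \eqref{taylor}, $|\dual{V_\bj(it),U_\bl(is)}|\le1$ for all real $s,t$. Let $X_0$ be the space $H$ with the equivalent norm
\[ \|x\|_{X_0}=\max\Big\{\delta\|x\|_H,\ \sup_{\bj,\,t}|\dual{V_\bj(it),x}|\Big\},\qquad\frac1\delta=\sup_{\bl,\,s}\|U_\bl(is)\|_H . \]
Then $\|U_\bl\|_{\mathcal F}\le1$ for the couple $(X_0,H)$, so $u_\bl:=U_\bl(\theta)$ has norm at most one in $[X_0,H]_\theta$. For any $F\in\mathcal F$, the bounded analytic function $\dual{V_\bj(z),F(z)}$ has modulus at most $\|F\|_{\mathcal F}$ on both boundary lines, and hence at $\theta$. So $u_\bj^*:=\dual{V_\bj(\theta),\cdot}$ has norm at most one as well. Finally, \eqref{gram} is \eqref{pairing} for $z=w=\theta$.
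\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainth}(b)]
Put $K=\cot^2\frac{\pi\theta}4$. For $m,n\ge1$, let $(X_0^{m,n},H^{m,n})$ be the couple that Lemma~\ref{construction} provides for the constant $K-\frac1m$ and the integer $n$. Let $X_0$ and $H$ be the $\ell_2$-sums of all $X_0^{m,n}$ and of all $H^{m,n}$, respectively. Both are continuously embedded in the product of the spaces $H^{m,n}$. Set $Z_\theta=[X_0,H]_\theta$. The coordinate inclusions and projections are contractions at both endpoints, so the vectors and functionals of Lemma~\ref{construction} are available in $Z_\theta$ for all $m,n$.

Let $W$ be $Z_\theta$ with any equivalent norm, possibly the given one. We have $C_r(W)\ge c_r$ and $C_r(W)\ge C_2(W)$. In view of (a), it suffices to prove that $C_2(W)\ge K$. We use the standard tensor power trick. Suppose that $C:=C_2(W)<K$, and put
\[ A_0=\begin{pmatrix}-\frac{C-1}2&-1\\[2pt]C&-\frac{C-1}2\end{pmatrix}. \]
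For $w,w^*$ as in \eqref{states}, with associated pair $(a',b')\in\SR(W)$, Lemma~\ref{reform}(i) gives
\[ \re\dual{w^*,A_0w}=\beta_1\beta_2(Cb'-a')-\tfrac{C-1}2\le0 . \]
Hence $M=e^{sA_0}$ is a contraction on $W\oplus_2W$ for every $s\ge0$. The matrix $M^{\otimes n}$ is a product of $n$ matrices, each of which is a direct sum of copies of $M$ after a permutation of the coordinates. So it is a contraction on $\ell_2^{2^n}(W)$. By the equivalence of the norms, its norm on $\ell_2^{2^n}(Z_\theta)$ is bounded by a constant $D$ independent of $n$.

Choose $m$ with $K-\frac1m\ge C$, and let $a,b,\Gamma$ be the corresponding data of Lemma~\ref{construction}. Since $1-a>C(1-b)$, we can fix a small $s>0$ such that
\[ \kappa:=\frac12\sum_{j,l=1}^2M_{jl}\Gamma_{jl}=1+\frac s2\big(Cb-a-(C-1)\big)+O(s^2)>1 . \]
The vector $2^{-n/2}(u_\bl)_\bl\in\ell_2^{2^n}(Z_\theta)$ and the functional $2^{-n/2}(u^*_\bj)_\bj$ have norm at most one. Testing $M^{\otimes n}$ on them and using \eqref{gram}, we obtain
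\[ D\ge2^{-n}\sum_{\bj,\bl}\prod_{\nu=1}^nM_{j_\nu l_\nu}\Gamma_{j_\nu l_\nu}=\kappa^n\qquad\forall n\ge1, \]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainth}(c)]
Identity \eqref{bochner} is Proposition~\ref{propbochner}. If $Y$ is $\R$, $\Cx$, or any Hilbert space, then \eqref{realpick} holds with $k=0$, so $C_r(Y)=c_r$ for all $r$. This settles $\ell_p$ and $L^p(\Omega)$.

Let $X$ be a Schatten $p$-class. It contains $\ell_p^2$ as diagonal matrices, so by Lemma~\ref{reform} it remains to show that $\SR(X)\subset\SR(\ell_p)$. Take unit vectors with Schmidt decompositions $u=\sum_js_jE_j$ and $v=\sum_lt_lE'_l$, where $E_j$ and $E_l'$ have rank one. As $X$ is smooth, the only norming functional of $u$ is $x\mapsto\sum_js_j^{p-1}\tr(E_j^*x)$, and similarly for $v$. With $d_{jl}=\re\tr(E_j^*E_l')$, the associated pair in $\SR(X)$ is
\[ a=\sum_{j,l}s_j^{p-1}t_l\,d_{jl},\qquad b=\sum_{j,l}s_jt_l^{p-1}d_{jl}. \]
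The inequalities of Cauchy--Schwarz and Bessel give $\sum_j|d_{jl}|\le1$ and $\sum_l|d_{jl}|\le1$. Hence the double sequences $(s_j|d_{jl}|^{1/p})$ and $(t_l|d_{jl}|^{1/p}\sign d_{jl})$ lie in the unit ball of $\ell_p$. Complete each of them to a unit vector by an additional coordinate on which the other vanishes. These two unit vectors of $\ell_p$ produce the same pair $(a,b)$.
\end{proof}

We close with three consequences of the proofs. First, \eqref{bochner} can be iterated. A mixed norm with exponents $p_1,\dots,p_m\in(1,\infty)$, each factor having dimension at least two, has the constant
\[ C_r=\max\{c_{p_1},\dots,c_{p_m},c_r\}. \]
In particular, $\max\{c_p,c_q,c_r\}$ is an upper bound for the wavelet norms of the Besov spaces $B^s_{p,q}$, $1<p,q<\infty$.

Second, approximate symmetry never depends on the power. For every Banach space,
\[ \max\{C_2(X),c_r\}\le C_r(X)\le\max\{C_2(X)^2,c_r\}. \]
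Only the upper bound needs an argument. The set $\SR(X)$ is invariant under $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(-a,-b)$. If $C_2(X)<\infty$, Lemma~\ref{reform}(i) therefore gives $(1-a)(1+b)\le C_2(X)^2(1+a)(1-b)$, and the same with $a$ and $b$ exchanged. This is \eqref{realpick} with $\frac{1+k}{1-k}=C_2(X)^2$, so Lemma~\ref{lemmatech} applies.

Third, \eqref{mainbound} remains true for the wider class of $\theta$-Hilbertian spaces of \cite{P10}, which is defined by interpolation of families and ultraproducts. Let $\mathcal B$ denote the $n\times n$ matrices with the operator norm on $\ell_2^n$. Let $\mathcal B_{\rm reg}$ denote the same matrices, normed by the supremum of their norms on $\ell_2^n(X)$ over all Banach spaces $X$. Pisier \cite[Section~6]{P10} proved that the norm of $[\mathcal B_{\rm reg},\mathcal B]_\theta$ is the supremum of the norms on $\ell_2^n(X)$ over all $\theta$-Hilbertian $X$. Take $n=2$, and put $\omega_0=\frac\pi2$ and $\omega_1=0$ in \eqref{family}. By Lemma~\ref{semigroup}, $M(\theta)$ lies in the unit ball of $[\mathcal B_{\rm reg},\mathcal B]_\theta$. The same lemma then gives $\omega(X)\le(1-\theta)\frac\pi2$ for every subspace $X$ of a quotient of a $\theta$-Hilbertian space, and \eqref{mainbound} follows as in the proof of (a).

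\end{document}
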